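# A SHORT PROOF OF THE NECESSARY CONDITIONS OF OPTIMALITY FOR INTEGRAL EQUATIONS WITH MEASURE UNDER ONE-SIDED MIXED RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Dzhgarkava's necessary conditions of optimality for controlled integral equations in Banach spaces, with a left-continuous integrator of bounded variation and one-sided mixed restrictions. The data are of class $C^1$, and the ordering cones have inner points. The linearized equation is solved from the right end of the interval, and the conjugate equation comes from one summation by parts. Of the two original conditions of nondegeneracy, invertibility at the jumps is dropped and surjectivity of the endpoint operator is weakened to closedness of its range. Some formulas of the original statement are corrected.

**Mathematics Subject Classification.** 49K21, 49K27, 26A42.

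**Key words and phrases.** Regular functions, integral equation with measure, optimal control, mixed restrictions, Lagrange multipliers.

## § 1. Introduction

The purpose of this paper is to simplify the proof of the main result of Dzhgarkava [1, Theorem 5.1]. That theorem gives necessary conditions of optimality for the equation

$$x(t)=x^0+r(t)+\int_{t_0}^t d\beta(s)\,g(x(s),u(s)),\qquad 0\le t\le 1,$$

with a vector-valued integral cost, a mixed restriction $h(x,u)\le0$ and an endpoint equality. Its proof uses the method of joint covering, a calculus of Stieltjes integrals, and an existence theorem for linear equations with measure. We know of no other proof. Related conditions are known for Volterra equations under a regularity assumption on the mixed restrictions [2], and for ordinary differential equations without that assumption (see [3] and its references).

The abstract multiplier rule is proved in the second section. The rule and its proof are classical: the iteration of Lyusternik [4] and Graves [5] is followed by separation, as in Dubovitskiĭ and Milyutin [6]; see also [7]. Any proof based on such a rule must still solve the linearized equation and convert the multipliers into a conjugate equation. Our simplifications concern these two steps.

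The third section treats the conversion. One Abel summation replaces the theorems of [1] on substitution, interchange of integrals and integration by parts. The representation of functionals used there goes back to Kaltenborn [8]; see also [9]. Related formulas of integration by parts are given in [10].

The fourth section contains the main observation. To the right of $t_0$ the jumps of $x$ are determined implicitly, and in [1] the linearized equation is continued across them under an invertibility assumption. But $x^0$ is itself an unknown of the problem. We may therefore solve the equation backward from $t=1$, where the Picard series always converges, and choose the variation of $x^0$ afterward. Backward solvability is the case $t_0=1$ of [1, Corollary 4.4]. The point is that this easy case suffices for every $t_0$.

In the fifth section we obtain the theorem, with nontrivial multipliers, under the single nondegeneracy assumption that the endpoint operator has closed range on the solutions of the linearized equation. This covers both [1, Theorem 5.1] and the finite-dimensional variant asserted at the end of [1]. Some formulas printed in [1] need correction; they are listed after Theorem 5.1.

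All spaces are real. Beyond elementary analysis, we use only the open mapping theorem and the Hahn–Banach theorem.

## § 2. Extremal Problems in Ordered Spaces

Let $T:Z\to W$ be a bounded linear surjection of Banach spaces. By the open mapping theorem, there is $k>0$ such that every $w\in W$ has a preimage of norm at most $k|w|$.

**Lemma 2.1.** *If $\ell\in Z^*$ vanishes on $\ker T$, then $\ell+\mu T=0$ for some $\mu\in W^*$.*

*Proof.* The formula $\mu(Tz)=-\ell z$ defines a linear functional of norm at most $k|\ell|$. ■

**Definition 2.1.** A mapping $G$ is *strictly differentiable* at $z_0$, with bounded linear derivative $G'$, if for each $\varepsilon>0$ the inequality

$$|G(z_1)-G(z_2)-G'(z_1-z_2)|\le\varepsilon|z_1-z_2| \tag{2.1}$$

holds in some ball about $z_0$.

**Lemma 2.2.** *Let $Z,E,W$ be Banach spaces and $C\subset E$ a convex cone with inner points. Let $F$ and $G$ map a neighborhood of $z_0\in Z$ into $E$ and $W$ and be strictly differentiable at $z_0$. Suppose that $F(z_0)\in-C$, $G(z_0)=0$ and $G'Z=W$, and that no $z$ near $z_0$ satisfies $G(z)=0$, $F(z)\in-\operatorname{int}C$. Then there are $\lambda\in E^*\setminus\{0\}$ and $\mu\in W^*$ such that*

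$$\lambda\le0\ \text{ on } C,\qquad \lambda F(z_0)=0,\qquad \lambda F'+\mu G'=0. \tag{2.2}$$

*Proof.* Take $k$ as above for $T=G'$, and a ball $B(z_0,\rho)$ in which (2.1) holds with constant $1/(2k)$. Let $d\in\ker G'$ and $\zeta_0=z_0+\theta d$, so that $G(\zeta_0)=o(\theta)$ as $\theta\downarrow0$. Choose successively $\zeta_{n+1}$ with

$$G'(\zeta_{n+1}-\zeta_n)=-G(\zeta_n),\qquad |\zeta_{n+1}-\zeta_n|\le k|G(\zeta_n)|.$$

If $\theta|d|+2k|G(\zeta_0)|<\rho$, induction shows that the points $\zeta_n$ stay in the ball and $|G(\zeta_n)|\le2^{-n}|G(\zeta_0)|$. They therefore converge to a zero $z(\theta)=z_0+\theta d+o(\theta)$ of $G$, and

$$F(z(\theta))=(1-\theta)F(z_0)+\theta\,[F(z_0)+F'd+o(1)].$$

Since $C+\operatorname{int}C\subset\operatorname{int}C$, the hypothesis forces $F(z_0)+F'd\notin-\operatorname{int}C$.

Separate the affine set $F(z_0)+F'(\ker G')$ from the open convex cone $-\operatorname{int}C$. We get $\lambda\ne0$ which is nonpositive both on $C$ and on this affine set. Hence $\lambda F'$ vanishes on $\ker G'$, and $\lambda F(z_0)\le0$. The reverse inequality holds because $F(z_0)\in-C$. Lemma 2.1 now gives $\mu$. ■

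## § 3. Integration of Regular Functions

Let $\mathcal J=[0,1]$ and let $X$ be a Banach space.

**Definition 3.1.** A function $x:\mathcal J\to X$ is *regular* (regulated) if all its one-sided limits exist. Its right jump is $x_\nu(t)=x(t+)-x(t)$. The regular functions which are left-continuous on $(0,1]$ and continuous at $0$ form a Banach space $CN(\mathcal J,X)$ under the uniform norm.

Functions of bounded variation are regular, and their class is denoted by $BV(\mathcal J,X)$. Limits over partitions $\pi=\{s_0<\dots<s_N\}$ are taken under refinement, and $\Delta_i x=x(s_i)-x(s_{i-1})$. By compactness of $\mathcal J$, the largest oscillation of a regular function on the open intervals $(s_{i-1},s_i)$ tends to zero.

Let $e_t$ be the characteristic function of $[0,t]$ for $t>0$, and put $e_0=0$. These functions lie in $CN(\mathcal J,\mathbb R)$. Every $x\in CN(\mathcal J,X)$ is the uniform limit of the step-functions

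$$x_\pi=\sum_i(e_{s_i}-e_{s_{i-1}})\,x(s_i).$$

A *bilinear triple* $(X_1,X_2,X)$ consists of Banach spaces with a bilinear product $X_1\times X_2\to X$ of norm at most one. For $\beta\in BV(\mathcal J,X_1)$ and regular $v:\mathcal J\to X_2$, put

$$\int_a^b d\beta\,v=\lim_\pi\sum_i\Delta_i\beta\;v(s_i-),\qquad \int_b^a=-\int_a^b, \tag{3.1}$$

where $\pi$ runs over the partitions of $[a,b]$. The sums are eventually constant for a step-function $v$, and their norms never exceed $\operatorname{var}(\beta,[a,b])\sup_{(a,b)}|v|$. So the limit exists, obeys the same bound, and is additive in the interval. This is the interior (Dushnik) integral, denoted $\int *$ in [1].

For regular $p:\mathcal J\to X^*$, the integral $\int_a^b p\,d\beta\,v$ is defined in the same way, with the additional factor $p(s_i-)$.

If moreover $\beta$ and $v$ belong to $CN$, then for any $t_0\in\mathcal J$ the function $y(t)=\int_{t_0}^td\beta\,v$ satisfies

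$$y\in CN(\mathcal J,X),\qquad y_\nu(t)=\beta_\nu(t)v(t+). \tag{3.2}$$

Both assertions are immediate for $v_\pi$ in place of $v$, and both are preserved by uniform limits.

**Lemma 3.1.** *Let $\Lambda\in CN(\mathcal J,X)^*$ and $\tau_0\in\mathcal J$, and put $\varphi(t)\xi=\Lambda((e_t-e_{\tau_0})\xi)$. Then $\varphi\in BV(\mathcal J,X^*)$, $\varphi(\tau_0)=0$, and $\Lambda x=\int_0^1d\varphi\,x$ for all $x\in CN(\mathcal J,X)$.*

*Proof.* We have $\sum_i\Delta_i\varphi\,\xi_i=\Lambda\big(\sum_i(e_{s_i}-e_{s_{i-1}})\xi_i\big)$. The supremum over $|\xi_i|\le1$ gives $\operatorname{var}\varphi\le|\Lambda|$. The choice $\xi_i=x(s_i)$ gives the integral formula in the limit. ■

**Lemma 3.2.** *Let $\varphi\in BV(\mathcal J,X^*)$, $v\in CN(\mathcal J,X_2)$ and $t_0\in\mathcal J$, and let $\beta\in CN(\mathcal J,X_1)$ have bounded variation. Put*

$$p(s)=\begin{cases}\varphi(s)-\varphi(0),& s<t_0,\\ \varphi(s)-\varphi(1),& s\ge t_0.\end{cases} \tag{3.3}$$

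*Then*

$$-\int_0^1d\varphi(t)\int_{t_0}^td\beta\,v=\int_0^1p\,d\beta\,v-\sum_{0\le\tau<1}\varphi_\nu(\tau)\beta_\nu(\tau)v(\tau+). \tag{3.4}$$

*Proof.* Let $y(t)=\int_{t_0}^td\beta\,v$, and let $\pi$ contain $t_0$. Apply Abel summation to $\varphi-\varphi(0)$ and $y$ on $[0,t_0]$, and to $\varphi-\varphi(1)$ and $y$ on $[t_0,1]$. Since $y(t_0)=0$, all boundary terms vanish:

$$-\sum_i\Delta_i\varphi\;y(s_i)=\sum_ip(s_{i-1})\Delta_iy=\sum_ip(s_{i-1}+)\Delta_iy-\sum_i\varphi_\nu(s_{i-1})\Delta_iy .$$

The left side tends to the left side of (3.4). If $p$ oscillates by at most $\varepsilon$ on each open interval of $\pi$, then $\sum_i p(s_{i-1}+)\Delta_iy$ differs from $\int_0^1p\,d\beta\,v$ by at most $\varepsilon|v|\operatorname{var}\beta$.

In the last sum, each $\tau\in[0,1)$ eventually occurs as some $s_{i-1}$, and its term tends to $\varphi_\nu(\tau)y_\nu(\tau)$. This term is bounded by $2|y|\,|\varphi_\nu(\tau)|$, and $\sum_\tau|\varphi_\nu(\tau)|\le\operatorname{var}\varphi$. We may thus pass to the limit termwise and use (3.2). ■

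## § 4. The Linear Equation with Measure and a Free Initial Value

**Lemma 4.1.** *Let $(X_1,X_2,X)$ be a bilinear triple, let $\beta\in CN(\mathcal J,X_1)$ have bounded variation, and let $A\in CN(\mathcal J,B(X,X_2))$, $t_0\in\mathcal J$. For every $y\in CN(\mathcal J,X)$ there are $x\in CN(\mathcal J,X)$ and $c\in X$ such that*

$$x(t)-c-\int_{t_0}^td\beta\,Ax=y(t),\qquad t\in\mathcal J. \tag{4.1}$$

*Proof.* By (3.2), the operator $(Vx)(t)=\int_1^td\beta\,Ax$ acts in $CN(\mathcal J,X)$. Put $m(t)=|A|\operatorname{var}(\beta,[t,1])$. We claim that

$$|(V^nx)(t)|\le|x|\,\frac{m(t)^n}{n!}.$$

This is clear for $n=0$. Suppose it holds for $n$. Since $AV^nx$ is left-continuous, each sum (3.1) for $\int_t^1d\beta\,AV^nx$ has norm at most

$$\frac{|x|}{n!}\sum_i\,[m(s_{i-1})-m(s_i)]\,m(s_i)^n\le\frac{|x|}{n!}\int_0^{m(t)}s^n\,ds .$$

The inequality holds because $m$ is nonincreasing, so the sum is a lower Riemann sum. This proves the claim.

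Hence the series $x=\sum_{n\ge0}V^ny$ converges, and $x-Vx=y$. This is (4.1) with $c=(Vx)(t_0)$. ■

## § 5. The Optimal Problem with Mixed Restrictions

The data are those of [1]:

- $(X_1,X_2,X)$ and $(\mathcal K_1,\mathcal K_2,\mathcal K)$ are bilinear triples, and $U,Y,Q$ are Banach spaces.
- $\mathcal K\ne\{0\}$ and $Y$ are ordered by pointed convex cones $\mathcal K_+$ and $Y_+$ with inner points.
- $\Omega\subset X$ and $\Theta\subset U$ are open. The mappings $f,g,h$ of $\Omega\times\Theta$ into $\mathcal K_2,X_2,Y$, and the mapping $q:\Omega^3\to Q$, are of class $C^1$.
- $t_0\in\mathcal J$ and $\alpha\in BV(\mathcal J,\mathcal K_1)$. The functions $\beta\in CN(\mathcal J,X_1)$ and $r\in CN(\mathcal J,X)$ have bounded variation, and $r(t_0)=0$.

A *process* is a point $z=(w,x^0)$ of the space $Z=CN(\mathcal J,X\times U)\times X$ such that $x^0\in\Omega$ and the values and one-sided limits of $w=(x,u)$ lie in $\Omega\times\Theta$. The requirement on limits is implicit in [1], where $g_x$ is evaluated at them. The problem is to minimize

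$$I(z)=\int_0^1d\alpha\,f(x,u)$$

under the restrictions

$$x(t)=x^0+r(t)+\int_{t_0}^td\beta\,g(x,u),\quad h(x(t),u(t))\le0\quad(t\in\mathcal J),\qquad q(x^0,x(0),x(1))=0. \tag{5.1}$$

Let $z_0=(w_0,x_0^0)$ be *optimal*. This means that it satisfies (5.1), and that no process satisfying (5.1) has $I(z)\le I(z_0)$, $I(z)\ne I(z_0)$. Below, $f'=(f_x,f_u)$, $g'$ and $h'$ are evaluated along $w_0$, and $q_1,q_2,q_3$ are the partial derivatives of $q$ at the optimal process. Put

$$F(z)=\big(I(z)-I(z_0),\;h\circ w\big),\qquad C=\mathcal K_+\times\{y\in CN(\mathcal J,Y):y(t)\ge0\text{ for all }t\},$$

$$G(z)=\Big(x-x^0-r-\int_{t_0}^{\,\cdot}d\beta\,g(w),\;\;q(x^0,x(0),x(1))\Big).$$

The cone $C$ has inner points, as one sees by taking $y$ constant. Since $0\notin\operatorname{int}\mathcal K_+$, optimality excludes solutions of $G(z)=0$, $F(z)\in-\operatorname{int}C$.

The mappings $F$ and $G$ are defined near $z_0$ and strictly differentiable at $z_0$. Indeed, the values and one-sided limits of $w_0$ form a compact subset of $\Omega\times\Theta$. So for each $\varepsilon>0$ there is $\rho>0$, independent of $t$, such that $|\omega-w_0(t)|<\rho$ implies $\omega\in\Omega\times\Theta$ and $|g'(\omega)-g'(w_0(t))|\le\varepsilon$. The mean value inequality then gives (2.1) for $w\mapsto g\circ w$. The same argument applies to $f,h,q$, and the remaining operations are continuous and affine.

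We have $G'=(P,R)$, where

$$(P\delta z)(t)=\delta x(t)-\delta x^0-\int_{t_0}^td\beta\,g'\delta w,\qquad R\,\delta z=q_1\delta x^0+q_2\delta x(0)+q_3\delta x(1).$$

The conditions of nondegeneracy in [1] are:

(b) $\mathrm{id}-\beta_\nu(t)g_x(t+)$ is invertible for $t_0\le t<1$;

(c) $R(\ker P)=Q$.

We assume only that $R(\ker P)$ is closed.

By Lemma 4.1, applied with $A=g_x$ and $\delta u=0$, the operator $P$ is surjective. There are now two cases.

If (c) holds, then $G'$ is surjective: solve for the first component, and correct the second by an element of $\ker P$. Lemma 2.2 gives $\lambda=(\chi,\Gamma)\ne0$ and $\mu=(\Lambda,\psi)$ satisfying (2.2).

If (c) fails, take $\psi\in Q^*\setminus\{0\}$ vanishing on the proper closed subspace $R(\ker P)$. Lemma 2.1 gives $\Lambda$ with $\Lambda P+\psi R=0$. Thus (2.2) holds with $\chi=0$ and $\Gamma=0$.

In either case, fix $\tau_0\in\mathcal J$ and represent $\Lambda$ and $\Gamma$ by functions $\varphi$ and $\sigma$ as in Lemma 3.1. The first relation in (2.2) shows that $\chi\le0$. It also shows that $\sigma$ is nonincreasing, because $[\sigma(b)-\sigma(a)]y=\Gamma((e_b-e_a)y)\le0$ for $a<b$ and $y\in Y_+$. The second relation is the *condition of complementary slackness*

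$$\int_0^1d\sigma\,h(w_0)=0. \tag{5.2}$$

The third relation reads

$$\chi\int_0^1d\alpha\,f'\delta w+\int_0^1d\sigma\,h'\delta w+\int_0^1d\varphi\,P\delta z+\psi R\,\delta z=0,\qquad \delta z\in Z. \tag{5.3}$$

For $\delta w=0$ it gives the *condition of transversality*

$$\varphi(0)-\varphi(1)=-\psi q_1. \tag{5.4}$$

Let $p$ be the function (3.3). For $0\le a<b\le1$ and $\xi\in X$, put

$$H_x(a,b)\xi=\chi\int_a^bd\alpha\,f_x\xi+\int_a^bp\,d\beta\,g_x\xi+\int_a^bd\sigma\,h_x\xi-\sum_{a\le\tau<b}\varphi_\nu(\tau)\beta_\nu(\tau)g_x(\tau+)\xi .$$

Define $H_u(a,b)\eta$, $\eta\in U$, in the same way from $f_u,g_u,h_u$.

Now take $\delta x^0=0$ and $\delta w=(e_b-e_a)(\xi,\eta)$ in (5.3), and apply Lemma 3.2 with $v=g'\delta w$. The result is

$$[\varphi(b)-\varphi(a)]\xi+H_x(a,b)\xi+H_u(a,b)\eta+\psi q_2\,\delta x(0)+\psi q_3\,\delta x(1)=0 .$$

Here $\delta x(0)=\xi$ if $a=0$, and $\delta x(1)=\xi$ if $b=1$; otherwise these values are zero. With $\eta=0$ and $(a,b)=(0,t),\,(t,1),\,(0,1)$, we obtain the *conjugate equation*

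$$\begin{aligned}
\varphi(t)&=\varphi(0)-\psi q_2-H_x(0,t),&&0<t<1,\\
\varphi(t)&=\varphi(1)+\psi q_3+H_x(t,1),&&0<t<1,\\
\varphi(0)-\varphi(1)&=\psi q_2+\psi q_3+H_x(0,1).
\end{aligned} \tag{5.5}$$

With $\xi=0$, we obtain the stationarity relation called in [1] the *condition of maximum*:

$$H_u(a,b)=0,\qquad 0\le a<b\le1. \tag{5.6}$$

We have proved the following.

**Theorem 5.1.** *Let the data be as above, let $z_0$ be an optimal process, and let $\tau_0\in\mathcal J$. Suppose that $R(\ker P)$ is closed in $Q$; this holds, in particular, if (c) holds or $\dim Q<\infty$. Then there exist $\chi\in\mathcal K^*$ with $\chi\le0$, a functional $\psi\in Q^*$, a function $\varphi\in BV(\mathcal J,X^*)$ and a nonincreasing function $\sigma\in BV(\mathcal J,Y^*)$, with $\varphi(\tau_0)=0$ and $\sigma(\tau_0)=0$, which satisfy the conjugate equation (5.5), the condition of transversality (5.4), the condition of maximum (5.6) and the condition of complementary slackness (5.2). Moreover, $(\chi,\sigma,\psi)\ne0$, and under (c) we have $(\chi,\sigma)\ne0$.*

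Let us compare this with the statement in [1]. For $t\le t_0$ we have $p=\varphi-\varphi(0)$ on $(0,t)$. For $t\ge t_0$ we have $p=\varphi-\varphi(1)$ on $(t,1)$. The jump sums over $[0,t)$ and $[t,1)$ are the functions $\varphi_l,\overline\varphi_l$ and $\varphi_r,\overline\varphi_r$ of [1]. Thus (5.5), (5.4), (5.6) and (5.2) give formulas (5.19), (5.20), (5.21) and (5.24) of [1], with three corrections.

1. The sum in [1, (5.23)] must run over $t\le\tau<1$, as it does in [1, (5.18)].
2. If $t_0=1$, the value $t=1$ must be excluded from the first line of [1, (5.19)]. It is covered by the third line.
3. In the third lines of [1, (5.19) and (5.21)], the factor $\varphi(s)-\varphi(0)-\varphi(1)$ must be $p(s)$.

The statement in [1] does not mention nontriviality, so read literally it is satisfied by zero multipliers. Nonzero multipliers are clearly intended, and then the third correction is needed, as the following example shows.

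Let all spaces be $\mathbb R$, and take

$$t_0=0,\quad\tau_0=1,\quad\alpha(t)=\beta(t)=t,\quad r=0,\quad f=g=x+u,\quad h=-1,\quad q=x(1)-x^0 .$$

Every process satisfying (5.1) has cost zero, so the zero process is optimal. Conditions (b) and (c) hold. Slackness and monotonicity give $\sigma=0$. The second lines of [1, (5.19) and (5.21)], together with transversality, give $\varphi=\psi=-\chi$ on $[0,1)$. Either of the printed third lines then reads $\chi=0$, so all multipliers vanish. The corrected system admits $\chi=-1$.

Finally, the closedness assumption in Theorem 5.1 cannot simply be omitted. The usual diagonal operator on $\ell^2$ shows this. Take $X=Q=\ell^2$, $U=\mathcal K=Y=\mathbb R$, $\alpha(t)=t$, $\beta=0$, $r=0$, $h=-1$, $f=\sum_n x_n/n$ and $q=(x_n^0/n)_{n\ge1}$. The restrictions force $x=0$, so the zero process is optimal. Again $\sigma=0$. Condition (5.4) and the last line of (5.5) give $\psi_n=-\chi$ for every $n$. Since $\psi\in\ell^2$, it follows that $\chi=0$ and $\psi=0$.

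## References

1. D. Dzhgarkava, Problem of optimal control with one-sided mixed restrictions for controlled objects described by integral equations with measure. *Mem. Differential Equations Math. Phys.* **11**(1997), 9–46.

2. A. V. Dmitruk and N. P. Osmolovskiĭ, Necessary conditions for a weak minimum in optimal control problems with integral equations subject to state and mixed constraints. *SIAM J. Control Optim.* **52**(2014), 3437–3462.

3. J. A. Becerril and K. L. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints. Preprint, arXiv:2608.13834, 2026.

4. L. A. Lyusternik, On conditional extrema of functionals. (Russian) *Mat. Sb.* **41**(1934), 390–401.

5. L. M. Graves, Some mapping theorems. *Duke Math. J.* **17**(1950), 111–114.

6. A. Ya. Dubovitskiĭ and A. A. Milyutin, Extremum problems in the presence of restrictions. (Russian) *Zh. Vychisl. Mat. i Mat. Fiz.* **5**(1965), No. 3, 395–453.

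7. G. G. Magaril-Il'yaev, The Lagrange principle for smooth problems with constraints on a cone. (Russian) *Vladikavkaz. Mat. Zh.* **7**(2005), No. 4, 38–45.

8. H. S. Kaltenborn, Linear functional operations on functions having discontinuities of the first kind. *Bull. Amer. Math. Soc.* **40**(1934), 702–708.

9. C. S. Hönig, Volterra Stieltjes-integral equations. *North-Holland, Amsterdam,* 1975.

10. U. M. Hanung and M. Tvrdý, On the relationships between Stieltjes type integrals of Young, Dushnik and Kurzweil. Preprint, arXiv:1806.07954, 2018.
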